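# The price of treating interference as exogenous: exact regret rates for online model placement on shared GPUs

Claude

*Autonomous unpublished manuscript*

**Abstract** An online scheduler for shared GPUs can keep its objective linear by absorbing co-location interference into per-model coefficients and treating them as exogenous inputs. The coefficients, however, depend on the scheduler's own placement. We ask how much regret this dependence forces. We assume that each coefficient lies in $[-1,1]$, depends on which other models are placed, and is observed after the slot. Regret is measured on the observed coefficients against the best fixed placement. We prove that the optimal long-run regret per slot equals a Cheeger constant of the family of feasible placements, which is positive unless all models fit at once. With $m$ resources and at most $k\geqslant m$ co-located models, its worst-case value is $\Theta(\sqrt{mk})$. For fixed $m$ and $k\to\infty$ this value is $(1+o(1))\sqrt{2mk/\pi}$, and an algorithm running in expected polynomial time attains it. If adding a model never lowers another model's coefficient, the worst-case value for one resource is at most $1$ and tends to $1$. For fixed $m\geqslant3$ it then lies between $k^{1/2-2/(m-2)}$ and $k^{1/2-1/m}$, up to constant and logarithmic factors, so seven resources already force polynomial growth.

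**Keywords** edge AI, interference, online learning, randomized rounding, Cheeger constant

## 1 Introduction

Edge servers often run several deep neural networks on one GPU, where the models slow one another down [2]. Ji et al. [1] proposed a scheduler, ACE, that needs no explicit model of this interference. The latency of a model is its placement variable multiplied by a coefficient revealed after the slot. An online learner chooses a fractional placement, and pairwise randomized rounding makes it integral. Ji et al. allow the coefficients to be non-linear functions of the co-location set, and they analyze regret and constraint violation (fit) with the coefficients treated as exogenous.

However, the co-location set is produced by the rounding itself. This raises a question: *when the coefficients do depend on the co-location set, how small can any scheduler make its regret on the observed coefficients?* We call the optimal regret per slot the **price of exogeneity**. Determining it involves three difficulties.

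First, preserving marginals is no longer enough. The expected cost of a rounded placement includes the covariance between each decision and its coefficient.

Second, capacity creates such covariance. On a GPU that is always filled exactly, the other models reveal whether model $j$ is present. Hiding this information requires unused capacity, which has its own cost.

Third, the natural remedy is fragile. If interference is monotone, negatively dependent rounding gives the covariance a favorable sign. It is unclear whether this can be combined with several capacity constraints.

Existing studies do not settle the question. Near-independent rounding under knapsack constraints controls particular statistics, such as those of a few variables [4, 5], whereas a coefficient may depend on all other variables. Stationary contention resolution [3] conditions on all other variables, but it has a different objective and imposes a restriction that a scheduler need not obey.

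In this study, we first show that the formulation of [1] has a four-model instance with pairwise interference on which regret and fit cannot both be sublinear. We then prove an exact formula for the price. An optimal rounding is independent rounding conditioned on a down-closed set of placements, and the price is the worst-case expected number of models lost by this conditioning.

Further, we determine the worst-case price for $m$ resources and at most $k\geqslant m$ co-located models. It is $\Theta(\sqrt{mk})$, with the sharp constant $\sqrt{2/\pi}$ for fixed $m$ and large $k$. The upper bound holds for arbitrary model sizes and any number of candidate models.

Finally, we treat monotone interference. The price is at most $1$ with one resource, but a construction from spherical codes makes it polynomial in $k$ with seven. When $35\ln k\leqslant m\leqslant k$, monotonicity lowers the worst-case price by a factor of only $O(\sqrt{\ln k})$.

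Section 2 gives the model, Section 3 the algorithms, and Section 4 the analysis. Section 5 evaluates an example. Sections 6 and 7 cover related work and conclusions.

## 2 System model and problem formulation

Table 1 lists the main notation. We identify a set with its indicator vector, write $|y|=\sum_jy_j$, and write $S+j$ and $S-j$ for insertion and deletion.

**Table 1** Major notation

| Symbol | Description |
|---|---|
| $n,\ m,\ k$ | Number of models, number of resources, bound on the number of co-located models |
| $d_{rj},\ \Omega_r$ | Demand of model $j$ for resource $r$, capacity of resource $r$ |
| $\mathcal F,\ P$ | Feasible placements, their convex hull |
| $\pi_y$ | Law of a set containing each $j$ independently with probability $y_j$ |
| $\rho,\ \rho^\uparrow$ | Price for arbitrary and for monotone interference |

### 2.1 Decision-dependent latency

In [1], a model's coefficient is the delay it would experience if it were placed. It is therefore a function of the other placed models. We define a **profile** as a tuple $c=(c_1,\dots,c_n)$ with

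$$c_j:2^{[n]}\to[-1,1],\qquad c_j(S)=c_j(S-j).$$

A profile is **monotone** if every $c_j$ is nondecreasing under inclusion. We allow negative values because the placement step of a primal-dual scheduler sees net coefficients, such as latency minus the dual reward for serving queries.

### 2.2 Placement system

Given demands $d_{rj}\geqslant0$ and capacities $\Omega_r>0$, let

$$\mathcal F=\{S\subseteq[n]:\langle d_r,S\rangle\leqslant\Omega_r\text{ for }r=1,\dots,m\}.$$

This family is down-closed. We assume that every model fits alone and that $|S|\leqslant k$ on $\mathcal F$, where $k$ is an integer. A GPU in [1] has $m=1$.

In slot $t$, the environment fixes a profile $c_t$, possibly using the past. The scheduler then draws $Y_t\in\mathcal F$, pays $\langle c_t(Y_t),Y_t\rangle$, and observes the whole vector $c_t(Y_t)$.

### 2.3 Problem formulations

As in [1], the benchmark is charged the observed coefficients:

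$$Reg_T=E\max_{S\in\mathcal F}\sum_{t=1}^T\langle c_t(Y_t),Y_t-S\rangle .$$

Let $Reg_T^*$ be the infimum over schedulers of the supremum over environments. The price is $\rho(\mathcal F)=\lim_T Reg_T^*/T$, and Theorem 2 shows that the limit exists. Allowing only monotone profiles defines $\rho^\uparrow(\mathcal F)$. We write $\rho(m,k)$ and $\rho^\uparrow(m,k)$ for the suprema over all systems with parameters $m$ and $k$.

**Relation to long-term constraints.** Our upper bounds concern this placement problem. We also give lower bounds for the full problem $\mathscr P$ of [1], using the following special case. There is one GPU, latency is the only cost, $\kappa$ queries arrive per slot, and each placed model serves one query. If $x_t$ queries are dispatched, the long-term constraints include $\sum_t(\kappa-x_t)\leqslant0$ and $\sum_t(x_t-|Y_t|)\leqslant0$. The fit is the Euclidean norm of the positive part of the expected violations, so

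$$E\sum_t(\kappa-|Y_t|)\leqslant\sqrt2\,Fit_T. \tag{1}$$

The expected regret $Reg_T^{\mathscr P}$ compares each slot with the cheapest feasible set of at least $\kappa$ models under that slot's observed latencies.

**Theorem 1.** Problem $\mathscr P$ has a time-invariant instance with four models and monotone pairwise interference on which every algorithm that respects the capacity has $Reg_T^{\mathscr P}+6\,Fit_T\geqslant T/2$.

*Proof.* Take demands $(2,2,3,1)$, capacity $4$, and $\kappa=2$. Under placement $S$, let the latencies be $(2+S_2,\ 2+S_1,\ 1,\ 4)$. The benchmark costs at most the average of the costs of $\{1,2\}$ and $\{3,4\}$, which is $(9+S_1+S_2)/2$.

No triple is feasible. The feasible pairs $\{1,2\},\{3,4\},\{1,4\},\{2,4\}$ cost $6,5,6,6$, so each has regret at least $1/2$. A singleton has regret at least $-7/2$, and the empty set at least $-9/2$. In every slot, the regret plus $4(2-|S|)$ is thus at least $1/2$. Sum over slots and apply (1). ∎

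Guarantees derived for exogenous coefficients therefore do not carry over, whichever algorithm is used.

## 3 Online algorithm design

We separate learning from rounding. The learner is standard, and the price is determined by the rounding.

### 3.1 Learning mechanism

Algorithm 1 is projected gradient descent [7] on a compact convex set $\mathcal K$ with $P\subseteq\mathcal K\subseteq[0,1]^n$.

> **Algorithm 1** Online placement
>
> 1. Choose $y_1\in\mathcal K$ and a step size $\eta$.
> 2. In slot $t$, round $y_t$ to $Y_t\in\mathcal F$ with fresh randomness, and deploy $Y_t$.
> 3. Let $y_{t+1}$ be the Euclidean projection of $y_t-\eta\,c_t(Y_t)$ onto $\mathcal K$.

For an efficient implementation we take $\mathcal K$ to be

$$Q=\{y\in[0,1]^n:\ |y|\leqslant k,\ \langle d_r,y\rangle\leqslant\Omega_r\text{ for all }r\}.$$

### 3.2 Trimming-conditioning mechanism

> **Algorithm 2** Rounding of $y\in Q$, with parameter $s\geqslant1$
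>
> 1. Set $x=y$.
> 2. For each resource $r$, remove total mass $\min\{s,|x|\}$ from $x$, emptying coordinates in decreasing order of $d_{rj}$.
> 3. Draw $Z\sim\pi_x$ repeatedly until $Z\in\mathcal F$, and return $Z$.

**Core insight.** After conditioning, the other models reveal only whether model $j$ has room. Trimming ensures that no single large model dominates a nearly tight constraint. Both ingredients have precedents: conditioned product laws appear in loss networks [19] and in [3], and discarding large items appears in [5].

## 4 Performance analysis

**Bias and boundary.** For a law $\mu$ on $\mathcal F$ and $y\in[0,1]^n$, define

$$B(\mu,y)=\max_c\,E_{Y\sim\mu}\langle c(Y),Y-y\rangle,\qquad h(y)=\min_\mu B(\mu,y).$$

We call $B$ the bias. Maximizing only over monotone profiles defines $B^\uparrow$ and $h^\uparrow$. For $Z\sim\pi_y$, the boundary of a family $A\subseteq2^{[n]}$ is

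$$\partial_y(A)=\sum_jy_j(1-y_j)\Pr[\text{exactly one of }Z+j,\ Z-j\text{ lies in }A].$$

**Theorem 2 (exact price).** We have $\rho(\mathcal F)=\max_{y\in P}h(y)$ and

$$\rho(\mathcal F)\,T\leqslant Reg_T^*\leqslant\rho(\mathcal F)\,T+n\sqrt T.$$

The lower bound holds for one time-invariant profile known to the scheduler. The same statements hold for monotone profiles with $\rho^\uparrow$ and $h^\uparrow$.

For arbitrary profiles, $y\in(0,1)^n$, and $Z\sim\pi_y$,

$$h(y)=\min_{\emptyset\neq A\subseteq\mathcal F}\frac{\partial_y(A)}{\pi_y(A)}=|y|-\max_{\substack{\emptyset\neq A\subseteq\mathcal F\\ A\text{ down-closed}}}E\big[\,|Z|\ \big|\ Z\in A\big]. \tag{2}$$

The price $\rho(\mathcal F)$ is the supremum of (2) over $P\cap(0,1)^n$. It is zero if and only if $\mathcal F=2^{[n]}$.

*Proof.* See Section 4.1, via Lemmas 1–3.

**Theorem 3 (worst-case price).** For $1\leqslant m\leqslant k$,

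$$\tfrac16\sqrt{mk}\leqslant\rho(m,k)\leqslant m+2.3\sqrt{mk}.$$

For fixed $m$ and $k\to\infty$,

$$\rho(m,k)=(1+o(1))\sqrt{2mk/\pi}.$$

Algorithms 1 and 2 with $\mathcal K=Q$ attain the first upper bound with $s=1$ and the second with $s=k^{1/4}$. Each slot needs one projection onto $Q$ and at most $13^m$ draws in expectation.

*Proof.* See Section 4.2, via Lemmas 4–7.

**Theorem 4 (monotone interference).**

(i) $(1-k^{-1/2})^2\leqslant\rho^\uparrow(1,k)\leqslant1$.

(ii) For fixed $m\geqslant3$ and $k\to\infty$,
$$\Omega_m\big(k^{\frac12-\frac2{m-2}}\big)\leqslant\rho^\uparrow(m,k)\leqslant O_m\big(k^{\frac12-\frac1m}\ln^{m+2}k\big).$$
The upper bound also holds for $m=2$.

(iii) If $k\geqslant2$ and $35\ln k\leqslant m\leqslant k$, then $\rho^\uparrow(m,k)=\Omega(\sqrt{mk/\ln k})$.

*Proof.* See Section 4.3, via Lemmas 8–10.

**Corollary 1.** Consider $\mathscr P$ with one capacity constraint per resource. Let $a$ be any of the lower bounds in Theorem 3 or Theorem 4(ii)–(iii). There is a time-invariant instance with latencies in $[0,2]$, monotone in the case of Theorem 4, on which every algorithm that respects the capacities has $Reg_T^{\mathscr P}+\sqrt2\,Fit_T\geqslant aT$.

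*Proof.* In each of these lower-bound proofs, $y$ is a convex combination of feasible sets of one common size $\kappa$. Lemma 1 gives a profile of the required class with $\langle c(S),S-y\rangle\geqslant a$ on $\mathcal F$. Use latencies $1+c_j$ and demand $\kappa$. The benchmark costs at most $\kappa+\langle c(S),y\rangle$, so the regret of a slot is at least $a-(\kappa-|S|)$. Sum and apply (1). ∎

**Physical meaning of the theorems.** The price counts the models that a scheduler must give up to keep each decision hidden from the co-located models. More observations cannot reduce it, because the lower bounds hold when the profile is known.

### 4.1 Proof of Theorem 2

Call $(c,y)$ with $y\in P$ a **certificate of value $a$** if $\langle c(S),S-y\rangle\geqslant a$ for all $S\in\mathcal F$. The first lemma is a minimax argument in the manner of Blackwell [8].

**Lemma 1.** The following statements hold, as do their monotone versions.

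(a) For $y\in P$, the largest value of a certificate at $y$ is $h(y)$. Under the profile of a certificate of value $a$, every scheduler has $Reg_T\geqslant aT$.

(b) Suppose the rounding has bias at most $b$ on $\mathcal K$, and set $\eta=\sqrt{(1+2V)/T}$. Let $Y_t^*\in\mathcal F$ be any benchmarks, possibly chosen in hindsight, with $\sum_{t\geqslant2}\|Y_t^*-Y_{t-1}^*\|\leqslant V$. Then Algorithm 1 satisfies
$$E\sum_t\langle c_t(Y_t),Y_t-Y_t^*\rangle\leqslant bT+n\sqrt{(1+2V)T}.$$

*Proof.* (a) Both classes of profiles are compact and convex, and $E_\mu\langle c(Y),Y-y\rangle$ is bilinear in $(\mu,c)$. The minimax theorem gives $h(y)=\max_c\min_{S\in\mathcal F}\langle c(S),S-y\rangle$. Since $y\in P$, on every run the best fixed placement costs no more than $y$ does. This gives $Reg_T\geqslant aT$.

(b) Projection is nonexpansive and $\|c_t(Y_t)\|^2\leqslant n$, so
$$2\eta\langle c_t(Y_t),y_t-Y_t^*\rangle\leqslant\|y_t-Y_t^*\|^2-\|y_{t+1}-Y_t^*\|^2+\eta^2n.$$
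The diameter of $\mathcal K$ is at most $\sqrt n$, so the differences of squares sum to at most $n+2\sqrt nV\leqslant n(1+2V)$. Hence $\sum_t\langle c_t(Y_t),y_t-Y_t^*\rangle\leqslant n\sqrt{(1+2V)T}$ on every run. Given the past and $c_t$, the remaining term $\langle c_t(Y_t),Y_t-y_t\rangle$ has mean at most $b$. ∎

Taking $\mathcal K=P$, $V=0$, and a rounding of least bias proves the first part of Theorem 2.

To compute the bias, pair each $S\not\ni j$ with $S+j$. This gives
$$E_\mu[c_j(Y)(Y_j-y_j)]=\sum_{S\not\ni j}c_j(S)\big[(1-y_j)\mu(S+j)-y_j\mu(S)\big].$$
The values $c_j(S)$ can be chosen separately, so

$$B(\mu,y)=\sum_j\sum_{S\not\ni j}\big|(1-y_j)\mu(S+j)-y_j\mu(S)\big|. \tag{3}$$

**Lemma 2.** Let $0\leqslant x\leqslant y$, and let $A\subseteq\mathcal F$ be down-closed with $\pi_x(A)>0$. For $\mu=\pi_x(\cdot\mid A)$, we have $B(\mu,y)=|y|-E_\mu|Y|$.

*Proof.* Every expression inside the absolute values in (3) is nonpositive. This is clear if $S+j\notin A$. Otherwise $S\in A$ too, and the expression is a nonnegative multiple of $(1-y_j)x_j-y_j(1-x_j)=x_j-y_j$. Thus $c\equiv-1$ attains the maximum. ∎

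**Lemma 3.** Equation (2) holds.

*Proof.* We use the level-set argument associated with Cheeger's constant [9]. Write $\mu=f\pi_y$. By (3),
$$B(\mu,y)=\sum_jy_j(1-y_j)E|f(Z+j)-f(Z-j)|=\int_0^\infty\partial_y(\{f>z\})\,dz.$$
Also $\int_0^\infty\pi_y(\{f>z\})\,dz=1$, and each level set lies in $\mathcal F$. So $B(\mu,y)$ is at least the minimum ratio in (2). Conditioning $\pi_y$ on a minimizing family $A$ gives equality.

By Lemma 2, it remains to show that a minimizing $A$ is down-closed. Put $\Phi=\partial_y-h(y)\pi_y$. Then $\Phi\geqslant0$ on subfamilies of $\mathcal F$, and $\Phi(A)=0$.

Fix $j$ and put $p=y_j$. Let $A_0$ and $A_1$ consist of the sets $S\subseteq[n]-j$ with $S\in A$ and with $S+j\in A$, respectively. On the ground set $[n]-j$, let $\pi'$ and $\partial'$ be the corresponding measure and boundary, and put $\phi=\partial'-h(y)\pi'$. Then
$$\Phi(A)=(1-p)\phi(A_0)+p\,\phi(A_1)+p(1-p)\pi'(A_0\triangle A_1).$$

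Let $A'$ have sections $(A_0\cup A_1,A_1)$, and let $A''$ have sections $(A_0,A_0\cap A_1)$. Both lie in $\mathcal F$, since $\mathcal F$ is down-closed. Therefore
$$\begin{aligned}0&\leqslant p\,\Phi(A')+(1-p)\Phi(A'')-\Phi(A)\\&=p(1-p)\big[\phi(A_0\cup A_1)+\phi(A_0\cap A_1)-\phi(A_0)-\phi(A_1)-\pi'(A_1\setminus A_0)\big].\end{aligned}$$
The function $\phi$ is a weighted cut function minus an additive function, so it is submodular. Hence $\pi'(A_1\setminus A_0)=0$, which means $A_1\subseteq A_0$. This holds for every $j$. ∎

The function $h$ is $1$-Lipschitz in $\ell_1$. The set $P\cap(0,1)^n$ contains $\frac1{n+1}\mathbf 1$ and is therefore dense in $P$. If $\mathcal F=2^{[n]}$, then $A=\mathcal F$ has zero boundary. Otherwise every nonempty $A\subseteq\mathcal F$ has positive boundary, because the cube is connected. This completes the proof of Theorem 2. ∎

**Several GPUs.** Both prices add over systems with disjoint models and resources. Certificates can be concatenated, which gives the lower bound. For the upper bound, round the systems independently and bound each one's contribution conditionally on the others.

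### 4.2 Proof of Theorem 3

We use three published facts.

- **F-1** (Feige [10]). Independent nonnegative random variables with means at most $1$ satisfy $\Pr[\sum_jX_j<E\sum_jX_j+1]\geqslant1/13$.
- **F-2** (Harris [11]). Down-closed families satisfy $\pi_x(A\cap A')\geqslant\pi_x(A)\pi_x(A')$.
- **F-3** (Prékopa [16]). The distribution function of a nondegenerate Gaussian vector is log-concave.

Let $x$ be the vector after trimming. Put $\theta_r=\max\{d_{rj}:x_j>0\}$, with $\theta_r=0$ if $x=0$. If $x\neq0$, the step for resource $r$ removed mass $s$ from models of demand at least $\theta_r$. So in all cases

$$\langle d_r,x\rangle\leqslant\Omega_r-s\theta_r,\qquad |y|-|x|\leqslant ms. \tag{4}$$

By Lemma 2, Algorithm 2 has bias at most $ms+\Lambda$, where
$$\Lambda=E\big[\,|x|-|Z|\ \big|\ Z\in\mathcal F\big],\qquad Z\sim\pi_x.$$

**Lemma 4.** We have $\pi_x(\mathcal F)\geqslant13^{-m}$ and $\Lambda\leqslant\sqrt{2mk\ln13}\leqslant2.3\sqrt{mk}$.

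*Proof.* If $\theta_r=0$, constraint $r$ holds surely. Otherwise apply F-1 to the variables $d_{rj}Z_j/\theta_r$. By (4), the constraint holds with probability at least $1/13$. F-2 gives the first claim.

For $\lambda>0$, Jensen's inequality gives
$$e^{\lambda\Lambda}\leqslant13^mE\,e^{\lambda(|x|-|Z|)}\leqslant13^me^{|x|(e^{-\lambda}-1+\lambda)}\leqslant13^me^{k\lambda^2/2}.$$
Take $\lambda=\sqrt{2m\ln13/k}$. ∎

The sharp constant comes from the following Gaussian inequality, which is tight for an orthant.

**Lemma 5.** Let $(G_0,\dots,G_m)$ be centered Gaussian with $\mathrm{Var}\,G_0\leqslant1$. Suppose $G_1,\dots,G_m$ have variance $1$ and nonnegative covariances. Let $b_r\geqslant0$, and suppose $A=\{G_r\leqslant b_r,\ r=1,\dots,m\}$ has positive probability. Then
$$E[G_0\mid A]\leqslant\sqrt{2m/\pi}.$$

*Proof.* We may assume that the covariance matrix $\Sigma$ of $G_1,\dots,G_m$ is nonsingular. To see this, replace each $G_r$, $r\geqslant1$, by $\sqrt{1-\varepsilon}\,G_r$ plus independent Gaussian noise of variance $\varepsilon$, and let $\varepsilon\to0$.

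Write $G_r=\langle v_r,\xi\rangle$, where $\xi$ is standard Gaussian, and put $w=E[\xi\mid A]$. Since $\|v_0\|\leqslant1$, it suffices to bound $\|w\|$.

Given $A$, the slack $U_r=b_r-G_r$ has density
$$f_r(z)=\varphi(b_r-z)\,p_r(z)/\Pr[A],\qquad z\geqslant0,$$
where $\varphi$ is the standard normal density and
$$p_r(z)=\Pr\big[G_i-\Sigma_{ir}G_r\leqslant b_i-\Sigma_{ir}(b_r-z)\text{ for all }i\in[m]-r\big].$$
The divergence theorem, applied to the Gaussian density on the polyhedron $A$, gives $w=-\sum_{r=1}^mf_r(0)v_r$. As $b_r\geqslant0$,

$$\|w\|^2=-\sum_rf_r(0)E[G_r\mid A]\leqslant\sum_rf_r(0)E[U_r\mid A]. \tag{5}$$

The function $p_r$ is positive and continuous. It is nondecreasing because $\Sigma_{ir}\geqslant0$, and log-concave by F-3. Thus
$$f_r(z)=f_r(0)e^{-z^2/2+\psi(z)},$$
with $\psi$ concave, nondecreasing, and $\psi(0)=0$. Since $\psi\geqslant0$ and $f_r$ integrates to $1$, we have $f_r(0)=\sqrt{2\beta/\pi}$ for some $\beta\in(0,1]$.

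Compare $f_r$ with the half-normal density $f_*(z)=f_r(0)e^{-\beta z^2/2}$. The function $\ln(f_r/f_*)=\psi(z)-(1-\beta)z^2/2$ is concave and vanishes at $0$. Both densities integrate to $1$, so there is a finite $z_0$ with $f_r\geqslant f_*$ before $z_0$ and $f_r\leqslant f_*$ after it. Hence $\int_0^\infty(z-z_0)(f_r-f_*)\,dz\leqslant0$, which gives $E[U_r\mid A]\leqslant\sqrt{2/(\pi\beta)}$.

Each term on the right of (5) is therefore at most $2/\pi$. ∎

**Lemma 6.** For fixed $m$ and $s=k^{1/4}$, we have $\Lambda\leqslant(1+o(1))\sqrt{2mk/\pi}$, uniformly over systems and $y\in Q$.

*Proof.* Suppose that $\Lambda/\sqrt k\geqslant\sqrt{2m/\pi}+\varepsilon$, for some $\varepsilon>0$, along a sequence of instances with $k\to\infty$. Put
$$\sigma_r^2=\mathrm{Var}\langle d_r,Z\rangle,\qquad b_r=(\Omega_r-\langle d_r,x\rangle)/\sigma_r,$$
with $b_r=\infty$ if $\sigma_r=0$. Pass to a subsequence on which each $b_r$ has a limit $\bar b_r\in[0,\infty]$, and let $R=\{r:\bar b_r<\infty\}$.

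Constraints outside $R$ hold with probability tending to $1$, by Chebyshev's inequality. For $r\in R$, (4) gives $\theta_r/\sigma_r\leqslant b_r/s\to0$. Consider the vector with coordinates
$$X_0=(|x|-|Z|)/\sqrt k,\qquad X_r=\langle d_r,Z-x\rangle/\sigma_r\quad(r\in R).$$
It is a sum of independent centered vectors whose sizes tend to zero uniformly. We have $\mathrm{Var}\,X_0\leqslant1$, and the other coordinates have variance $1$ and nonnegative covariances. Along a further subsequence the covariance matrix converges. The Lindeberg theorem then gives a Gaussian limit $(G_0,(G_r)_{r\in R})$.

The variable $X_0$ is bounded in $L^2$, the events $G_r=\bar b_r$ are null, and $\pi_x(\mathcal F)\geqslant13^{-m}$. Hence
$$\Lambda/\sqrt k\to E[G_0\mid G_r\leqslant\bar b_r\text{ for all }r\in R].$$
This limit is $0$ if $R$ is empty, and at most $\sqrt{2m/\pi}$ by Lemma 5 otherwise. Both cases give a contradiction. ∎

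Lemmas 1(b), 4, and 6 prove the upper bounds, since $mk^{1/4}=o(\sqrt k)$ for fixed $m$.

**Lemma 7.** Take $m$ disjoint groups of $N$ models, and allow at most $\kappa$ models from each group, where $1\leqslant\kappa<N$. For $y=(\kappa/N)\mathbf 1\in P$ and $X\sim\mathrm{Bin}(N,\kappa/N)$,
$$h(y)=m\,E[\kappa-X\mid X\leqslant\kappa].$$

*Proof.* Let $A\subseteq\mathcal F$ be nonempty and down-closed, and let $X$ count the members of $Z\sim\pi_y$ in one group. A uniform $i$-subset can be coupled inside a uniform $(i+1)$-subset. So $\Pr[Z\in A\mid X=i]$ is nonincreasing in $i$, and it vanishes for $i>\kappa$. Reweighting by a nonincreasing function cannot raise a mean, so $E[X\mid Z\in A]\leqslant E[X\mid X\leqslant\kappa]$. Equality holds for $A=\mathcal F$. Sum over the groups and apply (2). ∎

Take $\kappa=\lfloor k/m\rfloor\geqslant k/(2m)$. With $N=2\kappa$,
$$h(y)\geqslant m\,E(\kappa-X)^+=\frac{m\kappa}2\binom{2\kappa}{\kappa}4^{-\kappa}\geqslant\frac{m\sqrt\kappa}4\geqslant\frac{\sqrt{mk}}6.$$
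With $N=\kappa^2$ and $\kappa\to\infty$, the central limit theorem gives $h(y)=(1+o(1))\,m\sqrt{2\kappa/\pi}$. This completes the proof of Theorem 3. ∎

### 4.3 Proof of Theorem 4

A random vector is *negatively associated* if nondecreasing functions of disjoint sets of coordinates have nonpositive covariance. We use two more published facts.

- **F-4** (ordered pivotal rounding [12–14]). For $x\in[0,1]^n$ and any fixed order, there is a negatively associated $Y\in\{0,1\}^n$ with mean $x$ in which every prefix sum is the floor or the ceiling of its mean. A non-integer total is handled by appending a dummy coordinate.
- **F-5** ([15]). Sums over disjoint blocks of negatively associated variables are negatively associated. Nonnegatively weighted sums of such variables obey the Chernoff and Hoeffding bounds.

For the rounding in F-4, a monotone profile satisfies $E[c_j(Y)(Y_j-x_j)]\leqslant0$. Hence, for $x\leqslant y$,

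$$E\langle c(Y),Y-y\rangle\leqslant|y|-|x|. \tag{6}$$

**Lemma 8.** Theorem 4(i) holds.

*Proof.* Trim $y$ with $s=1$. Order the support of $x$ by decreasing demand, as in [17], and apply F-4. Every prefix sum of $Y-x$ is at most $1$, so summation by parts gives $\langle d_1,Y-x\rangle\leqslant\theta_1$. By (4), $Y$ is feasible. By (6), its monotone bias is at most $1$.

For the lower bound, take capacity $k$, a model $0$ of demand $k$, and $k$ models of demand $1$. Put $\varepsilon=k^{-1/2}$. Let $y_0=1-\varepsilon$ and $y_j=\varepsilon$ for the unit models, so that $y\in P$. Set $c_0=-1$. For a unit model $j$, set $c_j(S)=-\varepsilon$ if $S-j$ contains no unit model, and $c_j(S)=0$ otherwise. This profile is monotone, and it takes the following values on $\mathcal F$:

| $S$ | $\emptyset$ | $\{0\}$ | one unit model | two or more unit models |
|---|---|---|---|---|
| $\langle c(S),S-y\rangle$ | $2-\varepsilon$ | $1-\varepsilon$ | $(1-\varepsilon)^2$ | $1-\varepsilon$ |

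So $(c,y)$ is a certificate of value $(1-\varepsilon)^2$. ∎

The next rounding keeps models with similar demand vectors together, an idea from spatially balanced sampling [18].

**Lemma 9.** The upper bound in Theorem 4(ii) holds for every fixed $m\geqslant2$.

*Proof.* Scale all capacities to $1$. Put $\hat d_{rj}=\max\{d_{rj},k^{-2}\}$ and $y'=y/(1+1/k)$. Then $\langle\hat d_r,y'\rangle\leqslant1$ and $|y|-|y'|\leqslant1$.

Group the models by the vector $(\lfloor\log_2\hat d_{rj}\rfloor)_r$. There are $K=O_m(\ln^mk)$ classes. Within a class, $\hat d_{rj}=\omega_r(1+a_{rj})$, where $\omega_r$ is common to the class and $(a_{rj})_r\in[0,1)^m$. Set
$$H=\lceil(\log_2k)/m\rceil,\qquad\tau=k^{1/2-1/m}\ln k.$$
Obtain $x$ from $y'$ by removing mass $(H+2)\tau$ from each class, or all of its mass if it has less.

Order the models so that each class is an interval, and so that within a class each half-open dyadic cube of side $2^{-i}$, $i\leqslant H$, is an interval. Apply F-4. The count in any interval has range at most $2$ and lies within $2$ of its mean.

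Fix a class and a resource. Expand $1+a_{rj}$ into the constant $1$, its first $H$ binary digits after the point, and a remainder in $[0,k^{-1/m}]$. The class sum $\sum_j(1+a_{rj})(Y_j-x_j)$ splits into $H+2$ terms.

- The constant term is at most $2$, which is at most $\tau$ for large $k$.
- The term of digit $i$ is $2^{-i}$ times a sum of at most $2^{mi}$ centered cube counts. By Hoeffding's bound, it exceeds $\tau$ with probability at most $\exp(-\tau^22^{-(m-2)i}/2)\leqslant\exp(-2^{1-m}\ln^2k)$.
- By the Chernoff bound and $|x|\leqslant k$, the remainder term exceeds $\tau$ with probability at most $\exp(-\frac13\ln^2k)$.

Every class with remaining mass has freed at least $(H+2)\tau\omega_r$ of resource $r$. So $Y$ is feasible whenever all terms are at most $\tau$. By a union bound, this fails with probability at most $1/k$ for large $k$.

If $Y$ is infeasible, return $\emptyset$ instead. Since $|Y|\leqslant k$, this changes $\langle c(Y),Y-y\rangle$ by at most $3k$. By (6), the monotone bias is at most $1+K(H+2)\tau+3$. ∎

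For the lower bounds, we give the models well-separated unit vectors $u_j$. The matrix $1-\gamma-\langle u_j,u_l\rangle$ is then nonnegative off the diagonal, so it describes monotone interference. Its diagonal is $-\gamma$. Because a model does not interfere with itself, removing this diagonal creates regret proportional to $\gamma$ per placed model. The proof also cuts off the interference so that it stays bounded and monotone.

**Lemma 10.** Let $u_1,\dots,u_{2\kappa}$ be unit vectors with sum zero and $\langle u_j,u_l\rangle\leqslant1-\gamma$ for $j\neq l$, where $0<\gamma\leqslant1$. Put
$$W(S)=\sum_{j\in S}u_j,\qquad\Delta(S)=\kappa-|S|.$$
Suppose that $y=\frac12\mathbf 1\in P$ and that $\|W(S)\|\leqslant L\Delta(S)$ on $\mathcal F$, where $L\geqslant1$. Then there is a monotone certificate at $y$ of value $\gamma\sqrt\kappa/(36L^2)$.

*Proof.* Put $\sigma=\lceil\sqrt\kappa\rceil$. For integers $i\geqslant0$, define
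$$\alpha_i=\min\{1,(2-i/\sigma)^+\},\qquad b_i=\begin{cases}1-\gamma,&i<\sigma,\\3L,&\sigma\leqslant i<2\sigma,\\0,&i\geqslant2\sigma,\end{cases}\qquad\beta_i=\sum_{i'<i}b_{i'}.$$
Then $i\alpha_i\leqslant\sigma$ and $0\leqslant\beta_i\leqslant4L\sigma$. For $S\in\mathcal F$, define
$$g_j(S)=-\alpha_{\Delta(S)}\langle u_j,W(S)\rangle-\beta_{\Delta(S)},$$
so that $|g_j(S)|\leqslant5L\sigma$.

*Monotonicity.* For $l\in S\in\mathcal F$ and $i=\Delta(S)$,

$$g_j(S)-g_j(S-l)=b_i-\alpha_i\langle u_j,u_l\rangle-(\alpha_i-\alpha_{i+1})\langle u_j,W(S-l)\rangle. \tag{7}$$

The last term vanishes unless $\sigma\leqslant i<2\sigma$. In that range its absolute value is at most $L(i+1)/\sigma\leqslant2L$. So (7) is nonnegative in all three ranges when $l\neq j$. When $l=j$, it equals $-\gamma$ for $i<\sigma$ and is at most $5L$ otherwise.

Define
$$c_j(S)=\frac{g_j(S-j)-4L^2\sigma}{9L^2\sigma}\quad\text{if }S-j\in\mathcal F,$$
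and $c_j(S)=1$ otherwise. These values lie in $[-1,1]$. The profile is monotone by (7) and because $\mathcal F$ is down-closed.

*Value.* Fix $S\in\mathcal F$ and $i=\Delta(S)$. We have $\sum_j(S_j-\frac12)=-i$ and $\sum_j(S_j-\frac12)u_j=W(S)$. Therefore
$$\sum_jg_j(S)(S_j-\tfrac12)=-\alpha_i\|W(S)\|^2+i\beta_i\geqslant-L^2\sigma i,$$
and so
$$9L^2\sigma\,\langle c(S),S-y\rangle\geqslant3L^2\sigma i-\frac12\sum_{j\in S}\big[g_j(S)-g_j(S-j)\big].$$
If $i<\sigma$, the right side equals $3L^2\sigma i+\gamma(\kappa-i)/2\geqslant\gamma\kappa/2$. If $i\geqslant\sigma$, it is at least $3L^2\kappa-\frac52L\kappa\geqslant\kappa/2$. Divide by $9L^2\sigma$ and use $\sigma\leqslant2\sqrt\kappa$. ∎

It remains to realize the hypotheses with resource constraints. In both constructions $\kappa\geqslant2$ is even, and the vectors form $\kappa$ antipodal pairs. Splitting the pairs into two equal groups gives complementary sets with $W=0$ and $\Delta=0$. These sets are feasible in both constructions, so $\frac12\mathbf 1\in P$.

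*Lower bound in (ii).* Let $q=m-1$ and $\kappa=2\lfloor k/2\rfloor$. A ball of radius $\delta\leqslant1$ covers a fraction $O_q(\delta^{q-1})$ of the unit sphere in $\mathbb R^q$. Greedy selection therefore gives $\kappa$ antipodal pairs with mutual distances at least $\delta=\Omega_m(\kappa^{-1/(m-2)})$. Take $\gamma=\delta^2/2$.

Let $v_1,\dots,v_m$ be the vertices of a regular simplex centered at the origin with inradius $1$, so that $\|v_r\|=q$. Set
$$d_{rj}=q+\langle v_r,u_j\rangle\in[0,2q],\qquad\Omega_r=q\kappa.$$
Every model fits alone. The simplex contains the unit ball, so every feasible set satisfies
$$\|W(S)\|\leqslant\max_r\langle v_r,W(S)\rangle\leqslant q\Delta(S).$$
In particular $|S|\leqslant\kappa\leqslant k$. Lemma 10 with $L=q$ gives the bound.

*Lower bound in (iii).* Put $q=\lceil16\ln k\rceil$, $M=\lfloor m/(2q)\rfloor\geqslant1$, and $\kappa=2\lfloor k/(2M)\rfloor\geqslant2$. Two independent uniform vectors in $\{\pm q^{-1/2}\}^q$ have an inner product exceeding $1/2$ in absolute value with probability at most $2e^{-q/8}\leqslant2/k^2$. By a union bound, there are $\kappa$ such vectors with all pairwise inner products in $[-\frac12,\frac12]$. Adding their negatives gives $\gamma=1/2$.

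Use two resources for each coordinate $i$, with demands $1\pm\sqrt q\,(u_j)_i\in\{0,2\}$ and capacity $\kappa$. Every model fits alone, and every feasible set has $|W(S)_i|\leqslant\Delta(S)/\sqrt q$. So Lemma 10 applies with $L=1$.

Now take $M$ disjoint copies, and give any unused resources zero demands. At most $M\kappa\leqslant k$ models fit together. The certificates add up to $M\sqrt\kappa/72$. Since $\kappa\geqslant k/(2M)$ and $M\geqslant m/(4q)$, this is $\Omega(\sqrt{mk/\ln k})$. This completes the proof of Theorem 4. ∎

## 5 Numerical illustration

Take one GPU with $2k$ unit-demand models, capacity $k$, and $y=\frac12\mathbf 1$. The pairwise rounding of [1] always returns exactly $k$ models. Thus $S$ and $S+j$ are never both in its support, and (3) gives bias $k$. By Lemma 7, the least possible bias is $kp/(1+p)$, where $p=\binom{2k}k4^{-k}$. Table 2 evaluates these two formulas; it contains no hardware measurements.

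**Table 2** Bias against arbitrary profiles

| $k$ | 2 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| Pairwise rounding | 2 | 5 | 10 | 20 | 100 |
| Optimal rounding | 0.55 | 0.99 | 1.50 | 2.23 | 5.33 |

Against monotone profiles, pairwise rounding in a fixed order has zero bias on this instance, by (6). The appropriate rounding thus depends on whether monotonicity can be assumed.

## 6 Related work

We group the closest studies into two categories.

### 6.1 Scheduling and learning under interference

Xu et al. [2] and Faye et al. [22] model GPU interference in order to choose placements. Ji et al. [1] absorb it into posterior coefficients, which is the starting point of this paper. Chai [6] studies fractional allocation with a known pairwise interaction matrix, where no rounding is needed. Policy regret [20] and performative prediction [21] also address decisions that change the losses, including comparisons with the losses that another decision would have caused. Our benchmark is charged the observed coefficients, so our results do not bound such counterfactual regret.

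### 6.2 Rounding under capacity constraints

Pivotal rounding [12–14] gives negative dependence under a cardinality constraint. Byrka et al. [4] obtain near-independence on small subsets, and Harris et al. [5] obtain approximate independence guarantees under several knapsack constraints.

The closest technical work is by Aminian, Niazadeh, and Nuti [3]. They study laws satisfying $\Pr[j\in Y\mid Y-j]\leqslant y_j$ and maximize the smallest ratio $\Pr[j\in Y]/y_j$. They obtain the optimal ratio $1-\sqrt{2/(\pi k)}+O(1/k)$ for one cardinality constraint, and the ratio $1/4$ for one knapsack constraint.

Algorithm 2 satisfies their condition. Theorem 3 extends the constant $\sqrt{2/\pi}$ from one cardinality constraint to any fixed number of arbitrary knapsack constraints, for the total loss rather than the loss of each element. Theorem 2 shows that imposing their condition costs nothing in our problem with arbitrary profiles.

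### 6.3 Research gap

Table 3 summarizes the comparison. To our knowledge, the regret rate for coefficients that depend on the other coordinates of a capacity-constrained placement has not been determined before.

**Table 3** Comparison with the closest work

| Work | Dependence considered | Constraints | Conclusion |
|---|---|---|---|
| [1] | Treated as exogenous | One knapsack per GPU, long-term constraints | Regret and fit bounds |
| [6] | Known and pairwise | Fractional simplex | Regret bounds |
| [4, 5] | Particular statistics | Knapsacks | Approximate independence |
| [3] | All other elements | Down-closed families | Per-element selection ratios |
| This paper | All other models, arbitrary or monotone | $m$ knapsacks | Exact regret rate and worst-case bounds |

## 7 Conclusion and future work

Treating interference as exogenous has a price determined by the feasible placements. For arbitrary bounded profiles it is a Cheeger constant, and its worst case is asymptotically $\sqrt{2mk/\pi}$ for fixed $m$. Monotonicity bounds it by $1$ for one resource, but it can still grow polynomially in $k$ with seven resources.

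The exponents in Theorem 4(ii) do not match, and we do not know whether the monotone price is bounded in $k$ for $2\leqslant m\leqslant6$. It also remains to prove upper bounds that include long-term constraints, or that observe only the coefficients of the placed models.

## References

1. Ji M, Zhao H, Jiao L, et al. Learning to schedule: interference-aware optimization for edge AI inference on shared GPUs. Manuscript for review, Sci China Inf Sci
2. Xu F, Xu J, Chen J, et al. iGniter: interference-aware GPU resource provisioning for predictable DNN inference in the cloud. IEEE Trans Parallel Distrib Syst, 2023, 34: 812–827
3. Aminian M R, Niazadeh R, Nuti P. Stationary online contention resolution schemes: theory and applications to Bayesian online resource allocation. 2026. arXiv:2603.21532
4. Byrka J, Pensyl T, Rybicki B, et al. An improved approximation for $k$-median, and positive correlation in budgeted optimization. arXiv:1406.2951
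5. Harris D G, Pensyl T, Srinivasan A, et al. Dependent randomized rounding for clustering and partition systems with knapsack constraints. arXiv:1709.06995
6. Chai R. Regret bounds for competitive resource allocation with endogenous costs. 2026. arXiv:2603.18999
7. Zinkevich M. Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of ICML, 2003
8. Blackwell D. An analog of the minimax theorem for vector payoffs. Pacific J Math, 1956, 6: 1–8
9. Cheeger J. A lower bound for the smallest eigenvalue of the Laplacian. In: Problems in Analysis. Princeton University Press, 1970. 195–199
10. Feige U. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM J Comput, 2006, 35: 964–984
11. Harris T E. A lower bound for the critical probability in a certain percolation process. Proc Cambridge Philos Soc, 1960, 56: 13–20
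12. Deville J C, Tillé Y. Unequal probability sampling without replacement through a splitting method. Biometrika, 1998, 85: 89–101
13. Srinivasan A. Distributions on level-sets with applications to approximation algorithms. In: Proceedings of FOCS, 2001
14. Brändén P, Jonasson J. Negative dependence in sampling. Scand J Stat, 2012, 39: 830–838
15. Dubhashi D, Ranjan D. Balls and bins: a study in negative dependence. Random Struct Algorithms, 1998, 13: 99–124
16. Prékopa A. On logarithmic concave measures and functions. Acta Sci Math (Szeged), 1973, 34: 335–343
17. Shmoys D B, Tardos É. An approximation algorithm for the generalized assignment problem. Math Program, 1993, 62: 461–474
18. Grafström A, Lundström N L P, Schelin L. Spatially balanced sampling through the pivotal method. Biometrics, 2012, 68: 514–520
19. Kelly F P. Loss networks. Ann Appl Probab, 1991, 1: 319–378
20. Arora R, Dekel O, Tewari A. Online bandit learning against an adaptive adversary: from regret to policy regret. In: Proceedings of ICML, 2012
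21. Perdomo J, Zrnic T, Mendler-Dünner C, et al. Performative prediction. In: Proceedings of ICML, 2020
22. Faye Y, Faticanti F, Jain S, et al. Roomie: interference-aware colocation for efficient model serving. 2026. arXiv:2607.16784
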